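# Algorithms for Edge-Connected Subgraphs and Decremental $\bar s$-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to find the maximal $k$-edge-connected subgraphs of a digraph with integral edge capacities, and how to maintain them exactly under edge deletions, in total time $m^{3/2+o(1)}$. Here the graph has $n$ vertices and $m$ edges, $k$ is any integer bounded by a polynomial in $m$, and the algorithm is Monte Carlo. The best previous bound we know is $nm^{1+o(1)}$, even without deletions; the exponent $3/2$ had been reached only for small $k$. Under the same assumptions and in the same time we maintain the largest induced subgraph, containing a given root $s$, in which every $\bar s$-set has in-degree at least $k$. For polynomially bounded capacities we also solve the static problem for all $k$ at once. The algorithms make exact cut computations local by working in Gabow's equivalent graph for a small set of sources. We prove that suitable sources exist, and we learn them by multiplicative weights as the graph shrinks.

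## 1. Introduction

Many graph problems call for a long sequence of global minimum cuts in a graph that changes slowly. Gabow [Ga94b] showed that one such sequence, parametric augmentation for $\bar s$-sets, costs no more than a single run of the Hao–Orlin algorithm [HO]. In that problem edges not leaving the root $s$ may lose capacity, provided edges from $s$ make up the loss at every vertex. A single directed minimum cut can now be found in almost-linear time [FLSW]. This paper treats the sequence of cut problems that arises when edges are deleted on-line and nothing makes up the loss.

Such a sequence is already hidden in a basic static problem. Call a vertex set $W$ of a capacitated digraph $G$ *$k$-connected* if every nonempty proper subset of $W$ has in-degree at least $k$ in the induced graph $G[W]$. The maximal $k$-connected sets partition the vertices. We call them *blocks*; they induce the maximal $k$-edge-connected subgraphs. For $k=1$ they are the strong components. For larger $k$, deleting a small cut can create new ones, and the cascade can last for $\Omega(n)$ rounds.

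Our main result (Theorem 6.1) maintains the blocks under any sequence of edge deletions in total time $m^{3/2+o(1)}$. It assumes integral capacities and $k=m^{O(1)}$. The answers and the time bound hold with high probability.

Previous work on the static problem is as follows. For unit capacities and constant $k$, Henzinger, Krinninger and Loitzenbauer use time $\tilde O(n^2)$ [HKL], and Chechik et al. use time $\tilde O(m^{3/2})$ [CHILP]. Forster et al. reduce the dependence on $k$ in the latter bound from exponential to polynomial [FNSYY]. For undirected graphs with capacities, Nalam and Saranurak obtained the first bound below $nm$, namely $\tilde O(m\min\{m^{3/4},n^{4/5}\})$ [NS]. For digraphs with capacities we know of nothing better than $O(n)$ minimum cut computations, which take time $nm^{1+o(1)}$ by [FLSW]. We improve this by a polynomial factor whenever $m\le n^{2-\Omega(1)}$, and by a factor $n^{1/2-o(1)}$ on sparse graphs. We gain nothing when $m=\Theta(n^2)$.

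Our second result (Theorem 7.1) is the rooted version, with the same assumptions and time bound. In particular it detects on-line the first deletion that gives some $\bar s$-set in-degree below $k$. The direct solution uses $n-1$ copies of the decremental flow algorithm of [B+24] and time $nm^{1+o(1)}$. Our third result (Theorem 7.2) treats $k$ as a parameter. For polynomially bounded integral capacities it finds the blocks of a static digraph for every $k$, again in time $m^{3/2+o(1)}$.

The outer structure of the algorithm is that of [CHILP]: search locally from the ends of each deleted edge, and resort to a global minimum cut only rarely. The difficulty is to make the local search exact when $k$ is large. Adding a small artificial supply at every vertex makes flows local, as in the approximation algorithms of [M, Q], but it changes the values of cuts. The equivalent graph of [Ga94a, Ga94b] provides supplies without this error. If a set $S$ of sources sends a little flow to every vertex, the residual graph has a supply everywhere, and every cut that avoids $S$ keeps its value.

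The problem is thus to choose $S$. Uniformly random sources do not work: in a binary out-tree they lie near the leaves and reach almost nothing. We prove that a small suitable set exists. The key counting argument resembles the proof of the Helly property in directed source location [I+, BBF]. We then show that one choice is suitable for the entire run. That choice depends on the future, so we compete against it with multiplicative weights, as in on-line set cover [AAABN] and on-line submodular cover [GL, W].

Section 2 gives a local maximum flow algorithm. Section 3 proves the existence of sources. Section 4 maintains the equivalent graph, and Section 5 learns the sources. Section 6 gives the main algorithm and Section 7 its rooted and parametric versions. We close this section with notation and the published results that we use.

Graphs may have parallel edges. They have no loops, and the input graph has no isolated vertices. For a digraph $D$, $D^R$ is its reverse. The numbers $\rho_D(X)$ and $\delta_D(X)$ are the total capacities of the edges entering and leaving $X$; we drop the subscript when it is clear. An $\bar s$-set is a nonempty vertex set that avoids $s$. For a function $a$ on vertices, $a(X)=\sum_{v\in X}a(v)$. The notation $\tilde O$ hides powers of $\log m$, and *high probability* means $1-m^{-C}$ for any desired constant $C$.

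Let $f$ assign each edge a flow between zero and its capacity. The *excess* $\mathrm{ex}(v)$ is inflow minus outflow. The residual graph $D_f$ satisfies

$$\rho_{D_f}(X)=\rho_D(X)-\mathrm{ex}(X). \tag{1}$$

Given *supplies* $a\ge0$ and *demands* $b\ge0$, the network $(D,a,b)$ is $D$ together with new vertices $s,t$, edges $sv$ of capacity $a(v)$, and edges $vt$ of capacity $b(v)$. By the max-flow min-cut theorem, the demand left unmet by a maximum flow is

$$\max_X\ \{\,b(X)-a(X)-\rho_D(X)\,\}. \tag{2}$$

We use four results. Each concerns a digraph with $O(z)$ vertices and edges, and the first three assume integral capacities of size $z^{O(1)}$.

(A) An integral maximum flow can be found deterministically in time $z^{1+o(1)}$ [B+23].

(B) A global minimum cut can be found with high probability in time $z^{1+o(1)}$ [FLSW].

(C) Fix vertices $u,v$ and an integer $k$. Under edge deletions one can report, after each deletion, whether $k$ units can still be sent from $u$ to $v$, in total time $z^{1+o(1)}$ [B+24].

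(D) There is a deterministic *cycle solver* with a parameter $\gamma=z^{o(1)}$, $\gamma\ge1$, as follows ([C+24, Theorem 3.8]; see also [L, Theorem 4]). It is given $0<q<1$ and $\Gamma>0$. It stores a circulation $f$, gradients $g_e$ and lengths $w_e>0$, where $|g_e|$, $w_e$ and $1/w_e$ are quasipolynomially bounded. Edges may be inserted with zero flow. Write $\|\Delta\|=\sum w_e|\Delta_e|$. A *step* does one of two things:

- It adds to $f$ a circulation $\Delta$ with $\|\Delta\|\le\Gamma$ and $g\cdot\Delta\le-q\Gamma$.
- It certifies that $g\cdot\Delta\ge-\gamma q\|\Delta\|$ for every circulation $\Delta$.

After a step the solver reports the flow on some edges. These include every edge on which $w_ef_e$ has changed by more than $\Gamma$ since its last report. A reported edge may be given a new gradient and length. The time for $T$ steps is $(z+T/q)z^{o(1)}$.

The following conventions hold in Sections 2–6. We work on an *instance*: a digraph with vertex set $V$, no isolated vertices, and $M$ edges, where $m^{1/10}\le M\le m$. Every digraph $D$ considered is a subgraph of the instance or of its reverse, or a residual graph of such a subgraph, or the reverse of one of these. Let $d(v)\ge1$ be the number of edges incident to $v$ when the instance is created, so $d(V)=2M$. Let $N=\lceil\sqrt M\,\rceil$. Reduce every capacity above $k$ to $k$, and then multiply $k$ and all capacities by $N$. Neither change affects the blocks. Define the positive integers

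$$\mu(v)=k\,d(v)/N .$$

Thus $\mu(X)<k$ iff $d(X)<N$.

## 2. Local flows

This section shows that if nearly every vertex has a supply, a maximum flow can be found in time that depends on the demand rather than on the size of the graph. We run the potential reduction method of [C+22, C+24], and we expose the edges entering a vertex only after half of its supply is in use.

**Lemma 2.1.** Let $(D,a,b)$ have integral data of size $m^{O(1)}$, with $D$ given by adjacency lists. Let $R_0$ be a given set such that $b(v)=0$ and $a(v)\ge\mu(v)/2$ for all $v\notin R_0$. An integral maximum flow and a maximizer of (2) can be found in time $z\,m^{o(1)}$, where

$$z=N+d(R_0)+N\,b(R_0)/k .$$

**Proof.** Let $F$ be the maximum flow value. Choose $U=m^{O(1)}$ sufficiently large compared with $m$, $z$ and the sum of all the data. Put $\eta=U^{-2}$ and $\alpha=1/\ln U$.

We grow a set $R$, initially $R_0$. A vertex outside $R$ with an edge into $R$ is a *frontier* vertex. The *active* edges are the edges of $D$ with head in $R$, the edges $vt$ for $v\in R_0$, the edges $sv$ for $v$ in $R$ or on the frontier, and a return edge $ts$. An active edge of capacity $c$ has flow bounds $[-\eta,c+\eta]$, with two exceptions:

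- The return edge and the edges $sv$ to frontier vertices have bounds $[-\eta,\infty)$.
- An edge $sv$ with $v\in R-R_0$ has bounds $[a(v)/4,\,a(v)]$.

We keep a circulation $f$ on the active edges, initially zero. A *slack* is the distance from the flow on an edge to one of its finite bounds. For a parameter $\theta$, initially $1/U$, define

$$B=\sum_{\text{slacks }x}x^{-\alpha}/\alpha,\qquad \Phi=\theta\,(F-f_{ts})+B .$$

The gradient of an edge is the corresponding partial derivative of $\Phi$, which does not involve $F$. Its length is the sum of $x^{-1-\alpha}$ over its slacks.

Run the solver (D) with $q=1/(2\gamma)$ and $\Gamma=q/100$, recomputing the gradient and length of each reported edge. When a frontier edge $sv$ is reported with flow at least $a(v)/2$, add $v$ to $R$ and insert the newly active edges. When the solver gives a certificate, stop if $\theta\ge U$. Otherwise double $\theta$ and restart the solver from the current circulation, treating all edges as reported.

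First we check stability. Slacks are at most $U$, so $x^\alpha<3$. Hence at all times, including during a step, each slack is within a factor $1\pm6\Gamma$ of its last reported value. The true gradient and length of $e$ therefore differ from the stored ones by at most $14\Gamma w_e$. It follows that each step adding a circulation lowers $\Phi$ by at least $q\Gamma/2$. It also follows that a certificate gives

$$g\cdot\Delta+\|\Delta\|\ge0\quad\text{for every circulation }\Delta, \tag{3}$$

for the true gradients and lengths. Finally, a frontier edge $sv$ never carries more than $3a(v)/4$. So when $v$ joins $R$ both of its new slacks are at least $1/4$.

Thus $f$ violates no capacity or sign constraint of the given network by more than $\eta$. This implies $f_{ts}\le F+1/(4U)$, and so $\Phi\ge B-1$. The lower bounds on the edges $sv$ give $a(R-R_0)/4\le b(R_0)+1$. Hence $d(R)=O(z)$, and there are $O(z)$ active edges.

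Next consider a certificate. Let $f^*$ be a circulation within the current bounds that maximizes $f^*_{ts}$. Let $X$ be the set of vertices, in $R$ or on the frontier, that cannot be reached from $s$ in its residual graph (ignoring the return edge). Frontier edges have no upper bound, so $X\subseteq R$. Therefore every edge of positive capacity entering $X\cup\{t\}$ in the given network is active and at its upper bound. Every active edge leaving this set, other than $ts$, carries $-\eta$. So $f^*_{ts}\ge F$.

Apply (3) to $\Delta=f^*-f$. A slack $x$ changes by some $y\ge-x$, and contributes $x^{-1-\alpha}(|y|-y)\le2x^{-\alpha}$ to the left side. We obtain

$$\theta\,(F-f_{ts})\le2\alpha B. \tag{4}$$

By (4), doubling $\theta$ multiplies $\Phi+1$ by at most $1+2\alpha$. There are $O(1/\alpha)$ doublings, so these factors have product $O(1)$. Each new slack is at least $\eta$ and adds $O(\log U)$ to $\Phi$. So both $\Phi$ and its total increase are $O(z\log U)$. This bounds the number of steps by $z\,m^{o(1)}$. It also keeps every slack above $m^{-O(\log m)}$, as (D) requires.

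At termination (4) gives $f_{ts}\ge F-1/2$. So the active edges, with their true capacities, have no $s,t$-cut of capacity $F-1$ or less. Applying (A) to them gives an integral flow of value $F$. The vertices that can reach $t$ in its residual graph maximize (2). Each of them has its supply exhausted, so a backward search finds them in time $O(z)$. ∎

We often use the case where $a\ge\mu$ and the only demand is $k$ at one vertex $v$. If $d(v)\ge N$ the supply at $v$ meets this demand by itself. Otherwise take $R_0=\{v\}$. Either way the time is $Nm^{o(1)}$.

## 3. Existence of sources

This section shows that thinly spread supplies can be replaced by a few concentrated sources. Here $\mu$ may be any nonnegative function on the vertex set $W$ of a digraph $D$.

The first lemma says that if every vertex can receive $k$ units from supplies $\nu$, then some vertex can send $k$ units to demands $\nu$.

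**Lemma 3.1.** Let $W\ne\emptyset$ and $\nu\ge0$. Suppose $\rho(X)+\nu(X)\ge k$ for every nonempty $X\subseteq W$. Then some vertex $v$ has $\delta(Z)+\nu(Z)\ge k$ for every set $Z$ containing $v$.

**Proof.** Otherwise the sets $Z$ with $\delta(Z)+\nu(Z)<k$ cover $W$. Take a minimal cover $Z_1,\dots,Z_r$. Let $X_i$ consist of the vertices covered only by $Z_i$. The sets $X_i$ are nonempty and disjoint.

An edge entering $X_i$ has its tail in some $Z_j$ with $j\ne i$, and so it leaves that $Z_j$. No edge enters two of the sets $X_i$. Hence

$$rk\le\sum_i\big(\rho(X_i)+\nu(X_i)\big)\le\sum_j\big(\delta(Z_j)+\nu(Z_j)\big)<rk,$$

a contradiction. ∎

For a set $S$ of *sources* and an integer $j\ge1$ define

$$h_j(S)=\max\{\,j\mu(X)-\rho(X)\mid X\subseteq W-S\,\}.$$

By (2) this is the unmet demand when the sources have unlimited supply and the demands are $j\mu$. Sources outside $W$ have no effect.

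The function $h_j$ is nonnegative and nonincreasing. It is also supermodular. Indeed, if $X$ and $X'$ are maximizers for $S$ and $S'$, then $X\cap X'$ avoids $S\cup S'$, the set $X\cup X'$ avoids $S\cap S'$, and $j\mu-\rho$ is supermodular. So the drop $h_j(S)-h_j(S+v)$ can only decrease as $S$ grows.

Take a maximizer $Y$ for $h_j(S)$ and a corresponding maximum flow $f$. We call the subgraph $D'$ of $D_f$ induced by $Y$ a *starved graph* for $(S,j)$.

**Lemma 3.2.** Let $D'$ be a starved graph for $(S,j)$, with vertex set $Y$.

(i) Every $X\subseteq Y$ has $\rho_{D'}(X)\ge\rho_D(X)-j\mu(X)$.

(ii) If $v\in Y$ can send $x$ units to demands $i\mu$ in $D'$, then $h_{j+i}(S)-h_{j+i}(S+v)\ge x$.

**Proof.** Since $Y$ is the sink side of a minimum cut, no residual edge enters it. Part (i) follows from (1), because $\mathrm{ex}(X)\le j\mu(X)$.

For (ii), raise the demands to $(j+i)\mu$ and augment $f$ to a maximum flow from $S$. No augmenting path enters $Y$. So $D'$ is unchanged, and each $u\in Y$ has unmet demand at least $i\mu(u)$. Making $v$ a source now meets $x$ more units of demand. ∎

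**Theorem 3.1.** Suppose $\rho(X)+\mu(X)\ge k$ for every nonempty $X\subseteq W$. Then there is a nonnegative integral function $\pi$ on $W$ with $\pi(W)\le4\mu(W)/k$ and

$$\rho(X)+k\pi(X)\ge\mu(X)\quad\text{for all }X\subseteq W .$$

**Proof.** Choose $S$ to minimize $h_3(S)+k|S|$, and subject to this to be as large as possible. Comparison with the empty set gives $|S|\le3\mu(W)/k$. Also $h_3(S)-h_3(S+v)<k$ for every $v$.

We claim $h_1(S)=0$. If not, a starved graph $D'$ for $(S,1)$ is nonempty. By Lemma 3.2(i), each of its nonempty sets $X$ has $\rho_{D'}(X)+2\mu(X)\ge k$. By Lemma 3.1, some vertex $v$ can send $k$ units to demands $2\mu$ in $D'$. Lemma 3.2(ii) then gives $h_3(S)-h_3(S+v)\ge k$, a contradiction.

So some flow from $S$ meets all the demands $\mu$. Let source $v$ supply $x_v$ units in this flow. Put $\pi(v)=\lceil x_v/k\rceil$ on $S$, and $\pi(v)=0$ elsewhere. The required inequalities follow from (2), and $\pi(W)\le|S|+\mu(W)/k$. ∎

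## 4. Maintaining the equivalent graph

This section uses a set of sources to answer exact local cut queries in a digraph $D$ that loses edges and vertices. Put $\ell=\lfloor\log_2M\rfloor+2$.

Fix $S\subseteq V$. Suppose an integral flow $f$ has $\mathrm{ex}(v)\ge\mu(v)$ at every vertex $v\notin S$ of $D$. The *equivalent graph* is $D_f$, with supply $\mathrm{ex}(v)$ at each such vertex and unlimited supply at the sources. (A sufficiently large polynomially bounded number serves as an unlimited supply.) By (1), for any set $X$ avoiding $S$, the residual in-degree plus the supply of $X$ equals $\rho_D(X)$.

A *query* at $v$ asks for a set $X$ with $v\in X$, $X\cap S=\emptyset$ and $\rho_D(X)<k$. Place a demand of $k$ at $v$ in the equivalent graph. By (2), such a set exists iff the demand cannot be met. So Lemma 2.1 answers the query in time $Nm^{o(1)}$, and the flow it computes is then discarded. Any set returned has $\mu(X)\le\mathrm{ex}(X)\le\rho_D(X)<k$, so $d(X)<N$.

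It remains to restore the excesses after deletions. We use a binary counter, in the manner of batched expander pruning [NSW]. Initially we use (A) to give every vertex $v\notin S$ excess $\ell\mu(v)$. If this is impossible the structure *fails*. Let $\tau$ count the edges deleted so far, including those lost with a deleted vertex. For $0\le i<\ell$ we maintain

$$\sigma_i:=\sum_{v\notin S}\max\{0,\ (i+1)\mu(v)-\mathrm{ex}(v)\}\ \le\ k\,(\tau\bmod2^i), \tag{5}$$

where the sum is over the current vertices. The case $i=0$ is the condition needed for queries.

Suppose a batch of deletions raises $\tau$ from $\tau_0$ to $\tau_1>\tau_0$. Each deleted edge raises each $\sigma_j$ by at most $k$. Let $i$ be largest such that $(\tau_0,\tau_1]$ contains a multiple of $2^i$. Then $i\le\ell-2$, and (5) still holds for all indices above $i$.

We perform a *repair at level $i$*. Each vertex $v\notin S$ with excess below $(i+1)\mu(v)$ demands the difference. Each with excess above this value supplies the difference. Sources have unlimited supply. We find a maximum flow in $D_f$. If it meets all demands we add it to $f$; otherwise the structure fails.

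**Lemma 4.1.** The structure fails only if $h_\ell(S)>0$ in the current graph. Until then it answers all queries correctly. The total time for $\tau$ edge deletions and $r$ queries is $(M+N(\tau+r))\,m^{o(1)}$.

**Proof.** The first claim is clear for the initialization. If a repair fails, (1) and (2) give a set $X$ avoiding $S$ with $\rho_D(X)<(i+1)\mu(X)$. So $h_\ell(S)>0$.

A successful repair makes $\sigma_j=0$ for $j\le i$. For $j>i$, each unit moved lowers the receiver's term in $\sigma_j$ by one, and raises the sender's term by at most one. So (5) is restored.

To implement a repair, apply Lemma 2.1 with $R_0$ the set of vertices $v\notin S$ having $\mathrm{ex}(v)<(i+\frac32)\mu(v)$. A heap keyed by $\mathrm{ex}(v)/\mu(v)$ lists this set. Each of its vertices contributes at least $\mu(v)/2$ to $\sigma_{i+1}$, and $\sigma_{i+1}<2^{i+1}k$. So $d(R_0)\le2^{i+2}N$. The total demand is at most $\sigma_{i+1}$. Thus the repair takes time $2^iNm^{o(1)}$. There are at most $\tau/2^i$ repairs at level $i$. ∎

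## 5. Learning the sources

This section describes a distribution on source sets, and a way to improve it whenever a sample fails. Call a digraph *clean* if $\rho(X)+\mu(X)\ge k$ for every nonempty vertex set $X$.

Let $L$ be the least integer above $\ell$ with $2^{L-\ell}\ge L\mu(V)$, so $L=O(\log m)$. Let $\beta=\Theta(L\log m)$ be an integer, with a sufficiently large constant factor. Each $v\in V$ has a *weight* $p(v)$, initially $1/|V|$. Weights never decrease. Write $P=p(V)$, so $P\ge1$.

A *sample* is a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_\beta$. The set $S_i$ is formed by adding to $S_{i-1}$ the results of $\lceil P\rceil$ independent draws from the distribution $p/P$. The sources of the sample are $S_\beta$.

Call a set $X$ *light* if $p(X)\le1/(4\beta)$, and *heavy* otherwise. The expected number of draws in $X$ is at most $2\beta p(X)$. So a sample avoids a fixed light set with probability at least $1/2$.

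Given a digraph $D$ and a sample, form one starved graph for each pair $(S_i,j)$ with $1\le i\le\beta$ and $\ell\le j<L$. These are the *candidates*. In a candidate with vertex set $Y$, the *gain* $g(v)$ of $v\in Y$ is the smaller of $k$ and the amount that $v$ can send to demands $\mu$ within the candidate. The candidate is *cheap* if $Y\ne\emptyset$ and

$$\sum_{v\in Y}p(v)g(v)\le\mu(Y).$$

**Lemma 5.1.** Fix $D$ and $p$, and draw a sample. With high probability either $h_\ell(S_\beta)=0$ or some candidate is cheap.

**Proof.** Define

$$\Psi(S)=\sum_{j=\ell}^{L}2^{-j}h_j(S),\qquad \nabla(S)=\sum_{v\in V}p(v)\big(\Psi(S)-\Psi(S+v)\big).$$

By supermodularity, $\nabla$ is nonnegative and nonincreasing.

Suppose $S=S_i$ has $h_\ell(S)>0$ and none of its candidates is cheap. Let $Y_j$ be the vertex set of its candidate for $j$. By Lemma 3.2(ii),

$$\sum_vp(v)\big(h_{j+1}(S)-h_{j+1}(S+v)\big)\ \ge\ \mu(Y_j)\ \ge\ h_j(S)/L .$$

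Summing over $j$ gives $\nabla(S)\ge\frac1{2L}\sum_{j=\ell}^{L-1}2^{-j}h_j(S)$. Since $h_\ell(S)$ is a positive integer, the choice of $L$ gives $2^{-L}h_L(S)\le2^{-\ell}h_\ell(S)$. So the last sum is at least $\Psi(S)/2$. We conclude that

$$\Psi(S)\ge2^{-\ell}\quad\text{and}\quad\nabla(S)\ge\Psi(S)/(4L). \tag{6}$$

Let $I_i$ be the indicator of the event that (6) holds for all of $S_1,\dots,S_i$, with $I_0=1$. If the conclusion of the lemma fails then $I_\beta=1$.

One draw added to a set $S$ lowers $\Psi$ by $\nabla(S)/P$ in expectation. There are at least $P$ draws between $S_{i-1}$ and $S_i$, and $\nabla$ is at least $\nabla(S_i)$ before each of them. Hence

$$\mathbf E[I_{i-1}\Psi(S_{i-1})]\ \ge\ \mathbf E\big[I_{i-1}(\Psi(S_i)+\nabla(S_i))\big]\ \ge\ \Big(1+\frac1{4L}\Big)\mathbf E[I_i\Psi(S_i)].$$

Since $\Psi(\emptyset)\le2\mu(V)$, we get

$$\Pr[I_\beta=1]\le2^{\ell+1}\mu(V)\Big(1+\frac1{4L}\Big)^{-\beta}\le m^{-C}.\qquad∎$$

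To *reweight*, examine the candidates in order of increasing $\mu(Y)$, computing gains, until a cheap one is found. Then multiply $p(v)$ by $1+g(v)/k$ for each vertex $v$ of that candidate. The *size* of the reweighting is $\mu(Y)/k$ for this cheap candidate.

The candidates are found by $\tilde O(1)$ applications of (A). Each gain is found in time $Nm^{o(1)}$ by applying Lemma 2.1 to the reverse of the candidate. In a reweighting of size $y$, every candidate examined has at most $Ny$ vertices. So the reweighting takes time

$$(M+N^2y)\,m^{o(1)}. \tag{7}$$

The next result is deterministic. It allows the deletions to depend on the weights and samples in any way.

**Theorem 5.1.** Let $H$ be a subgraph of the instance that loses edges and vertices over time. Suppose each reweighting is done on $H$ or $H^R$, at a moment when both are clean. Then the number of reweightings, their total size, and the final value of $P$ are all $\tilde O(\sqrt M)$.

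**Proof.** Consider any finite number of reweightings. Let $H_1,H_2,\dots$ be the graphs $H$ at these moments, with vertex sets $W_1\supseteq W_2\supseteq\cdots$. Define a digraph $H^*$ on $W_1$ as follows. Each vertex $v$ receives the edges that enter it in the last graph $H_i$ containing $v$.

First, $H^*$ is clean. Given a nonempty set $X$, take the last $i$ for which $X'=X\cap W_i$ is nonempty. Every edge entering $X'$ in $H_i$ belongs to $H^*$ and has its tail outside $X$. Thus

$$\rho_{H^*}(X)+\mu(X)\ge\rho_{H_i}(X')+\mu(X')\ge k .$$

Second, $\rho_{H^*}(X)\le\rho_{H_i}(X)$ for any $i$ and any $X\subseteq W_i$. Indeed, an edge of $H^*$ with head in $W_i$ belongs to $H_i$ or a later graph, and hence to $H_i$.

Apply Theorem 3.1 to $H^*$, with $L\mu$ in place of $\mu$. Do the same for the graph built from the sequence $H_i^R$, and add the two resulting functions. We obtain one integral function $\pi\ge0$ with $\pi(V)\le8L\mu(V)/k\le16L\sqrt M$ such that, at every reweighting,

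$$\rho_D(X)+k\pi(X)\ge L\mu(X)\quad\text{for }D\in\{H,H^R\}\text{ and all current sets }X. \tag{8}$$

Let $D'$ be the cheap candidate of a reweighting, with vertex set $Y$ and index $j<L$. By (8) and Lemma 3.2(i), every $X\subseteq Y$ has $\rho_{D'}(X)+k\pi(X)\ge\mu(X)$. So supplies $k\pi$ can meet all the demands $\mu$ in $D'$.

Decompose such a flow into paths, and let the paths starting at $v$ have total value $x_v\le k\pi(v)$. If $x_v>0$ then $\pi(v)\ge1$, by integrality. Dividing these paths by $\pi(v)$ therefore gives a feasible flow from $v$ of value at most $k$. So $g(v)\ge x_v/\pi(v)$, and

$$\sum_{v\in Y}\pi(v)g(v)\ge\mu(Y).$$

We have $\log_2(1+x)\ge x$ for $0\le x\le1$. So a reweighting of size $y$ raises $\sum_v\pi(v)\log_2p(v)$ by at least $y$. Since the candidate is cheap, it raises $P$ by at most $y$. The total size $T$ thus satisfies

$$P\le1+T,\qquad T\le\pi(V)\log_2\big(|V|(1+T)\big).$$

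Hence $T$ and $P$ are $\tilde O(\sqrt M)$.

Finally, $Y$ is a nonempty maximizer for $h_j$ in a clean graph. So $j\mu(Y)\ge\rho_D(Y)\ge k-\mu(Y)$. Every reweighting therefore has size at least $1/L$, and there are at most $LT$ of them. ∎

## 6. Maintaining the blocks

This section gives the main algorithm. An instance keeps track of its block $W$ with $d(W)>M$, for as long as there is one. It passes all other vertices to smaller instances.

The instance maintains a *live* set $W$, initially $V$. Let $H$ be the current graph induced by $W$. A nonempty proper subset of $W$ is *violated* if it has in-degree below $k$ in $H$ or in $H^R$. Each removal of vertices from $W$ has a *witness*: a violated set $X$ that contains the removed vertices and has $d(X)\le M$.

There are two queues, $Q_1$ and $Q_2$, each initially holding all vertices. When an edge disappears from $H$, its live ends are added to both queues in a fixed order. An edge can disappear by deletion or by the removal of one of its ends.

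The run is divided into *phases*. A phase starts by drawing $\Theta(\log m)$ fresh samples for $H$, and as many for $H^R$. Each sample has its own equivalent graph, which is built when first needed and then repaired as in Section 4. The following loop is executed.

> **while** $d(W)>M$ **do**
>
> > **if** $Q_1\ne\emptyset$ **then begin** /\* cleaning \*/
> >
> > > take a vertex $v$ from $Q_1$;
> > >
> > > **if** some $X\ni v$ has $\rho(X)+\mu(X)<k$ in $H$ or $H^R$ **then** remove $v$; **end**
> >
> > **else begin**
> >
> > > bring all equivalent graphs up to date;
> > >
> > > **if** one of them fails **then** reweight with its sample and start a new phase
> > >
> > > **else if** $Q_2\ne\emptyset$ **then begin** /\* search \*/
> > >
> > > > take a vertex $v$ from $Q_2$ and query it in every equivalent graph;
> > > >
> > > > **if** a heavy set $X$ is returned **then** remove all of $X$ and start a new phase
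> > > >
> > > > **else if** a light set $X$ is returned **then** remove $v$; **end**
> > >
> > > **else if** $W$ is not $k$-connected **then begin** /\* split \*/
> > >
> > > > find a minimum cut of $H$ by (B), and let $X$ be its side with smaller $d(X)$;
> > > >
> > > > remove all of $X$ and start a new phase; **end**
> > >
> > > **else** wait for the next edge deletion in $H$; **end**

Queue entries that are no longer live are ignored. The cleaning test is Lemma 2.1 with supplies $\mu$ and demand $k$ at $v$. In every removal the set called $X$ is the witness. In cleaning and search steps $d(X)<N\le M<d(W)$, so $X$ is a proper subset of $W$.

A search that finds only light sets removes $v$ alone. This makes the course of a phase independent of its samples, as Lemma 6.3 shows.

Each time the loop waits or ends, we process the witnesses found since the previous wait. Each vertex lying in one of these witnesses is assigned to the first that contains it. The resulting classes are called *pieces*. If the loop has ended, the unassigned live vertices form one more piece. Each piece starts a new instance on its induced subgraph, with the original capacities. Its isolated vertices are output as singleton blocks.

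**Lemma 6.1.** Every piece is a union of blocks and induces at most $M/2$ edges. When the loop waits, $W$ is a block and meets no piece.

**Proof.** By induction, the live set at the previous wait (or at the start) is a union of blocks. It remains so after a deletion. Let $K$ be one of these blocks, and let $X$ be the first witness that meets $K$, if there is one. All of $K$ is live when $X$ is found. So $X\cap K$ has in-degree or out-degree below $k$ in the subgraph induced by $K$. This forces $K\subseteq X$. Thus no block is divided.

Each piece $Z$ has $d(Z)\le M$, so it induces at most $M/2$ edges. When the loop waits, $W$ is $k$-connected and $d(W)>M$. The block containing $W$ fits in no witness, so it meets none. Hence it equals $W$. ∎

Say that a search *errs* if its vertex lies in a light violated set but is not removed.

**Lemma 6.2.** If $Q_1$ is empty then $H$ and $H^R$ are clean. If $Q_2$ is empty and no search has erred, then every violated set is heavy.

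**Proof.** Suppose $Q_2$ is empty and $X$ is light and violated. Consider the last time a vertex $v$ of $X$ was taken from $Q_2$. No edge incident to $X$ has disappeared since then, for otherwise a vertex of $X$ would have been queued again. Also weights never decrease. So $X$ was light and violated at that time. Since $v$ is still live, that search erred.

The same argument applies to $Q_1$ and sets with $\rho(X)+\mu(X)<k$. In that case the test is always correct. ∎

For the moment assume that an oracle decides whether $W$ is $k$-connected.

**Lemma 6.3.** Fix the sequence of deletions. With high probability no search errs, and every reweighting finds a cheap candidate.

**Proof.** Condition on the history before the samples of a phase are drawn. Define a *reference run* starting from the current state. It keeps $p$ fixed and uses no equivalent graphs. Its search step removes $v$ exactly when $v$ lies in a light violated set. It stops at the first split, or when the loop or the input ends. The reference run has $O(M)$ iterations and is independent of the samples.

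For each search of the reference run that removes its vertex, fix one light violated set containing that vertex. With high probability, each of these sets is avoided by some sample for the graph, $H$ or $H^R$, in which it has small in-degree. Also with high probability, the conclusion of Lemma 5.1 holds for every sample at every iteration of the reference run. Assume both events.

We claim that the actual run follows the reference run until the phase ends. Only search steps need checking. If $v$ lies in a light violated set, some query returns a set, so $v$ is removed. Either nothing else is removed or the phase ends. If $v$ lies in no light violated set, then any set returned is heavy. So either nothing is removed or the phase ends.

Thus no search of the phase errs. If an equivalent graph fails, it does so on a graph of the reference run, and $h_\ell(S_\beta)>0$ by Lemma 4.1. So there is a cheap candidate.

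Every phase but the last ends with a reweighting or a removal. By Theorem 5.1 there are polynomially many phases, and a union bound completes the proof. ∎

We can now count the phases. By Lemma 6.2, reweightings occur only when $H$ and $H^R$ are clean. So by Theorem 5.1 there are $\tilde O(\sqrt M)$ of them. Every other phase, except the last, ends by removing a heavy set; for a split this follows from Lemma 6.2. The removed sets are disjoint, so there are at most $4\beta P$ of them. Hence there are $\tilde O(\sqrt M)$ phases.

It remains to implement the oracle. When the instance is created, draw independent uniform numbers $r_v\in[0,1]$. A vertex $v$ becomes a *terminal* once

$$r_v\le C'\beta\,p(v)\ln m,$$

for a large constant $C'$. Keep the live terminals in a cyclic order. For each consecutive pair $u,v$, run (C) on $H$ to test whether $u$ can send $k$ units to $v$. When a terminal appears or is removed, start $O(1)$ new copies of (C) and discard the obsolete ones. Declare $W$ to be $k$-connected if every consecutive pair passes, or if there are fewer than two live terminals.

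**Lemma 6.4.** With high probability this procedure always agrees with the oracle and uses total time $M^{3/2}m^{o(1)}$.

**Proof.** Consider the run that uses the true oracle, and assume the conclusion of Lemma 6.3. This run is independent of the numbers $r_v$. If $W$ is $k$-connected at an oracle call, every pair passes.

Otherwise fix a nonempty proper subset $X$ of $W$ with $\rho_H(X)<k$. Both $X$ and $W-X$ are violated, so both are heavy by Lemma 6.2. Each contains a terminal with probability at least $1-m^{-C'/4}$. In that case some consecutive pair $u,v$ has $u\notin X$ and $v\in X$, and this pair does not pass.

By a union bound over the calls, the two runs coincide with high probability. By a Chernoff bound applied to the final weights, only $\tilde O(P)=\tilde O(\sqrt M)$ vertices ever become terminals. Each accounts for $O(1)$ copies of (C). ∎

**Theorem 6.1.** Let $G$ be a digraph with $m$ edges and integral capacities, and let $k=m^{O(1)}$ be a positive integer. The blocks of $G$ can be found, and maintained on-line under any fixed sequence of edge deletions, in total time $m^{3/2+o(1)}$. Whether two vertices lie in the same block can be answered in time $O(1)$. The answers and the time bound hold with high probability.

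**Proof.** Start with one instance for $G$. Label each vertex with its current instance or singleton block. Pass each deletion to the instance, if any, in which both ends of the edge are live. Each instance uses fresh random bits. Correctness follows from Lemmas 6.1–6.4.

Consider an instance with $M\ge m^{1/10}$ edges. Up to factors $m^{o(1)}$ its costs are as follows.

- There are $O(M)$ queue entries, so cleaning costs $MN$.
- By Lemma 4.1, the equivalent graphs cost $M$ per phase, plus $MN$ in total for repairs and queries.
- Splits cost $M$ per phase.
- By (7) and Theorem 5.1, reweightings cost $(M+N^2)\sqrt M$ in total.
- The oracle costs $M^{3/2}$.

There are $\tilde O(\sqrt M)$ phases, so the instance takes time $M^{3/2}m^{o(1)}$.

The instances at depth $i$ of the recursion are edge-disjoint, and each has at most $m/2^i$ edges. Together they take time $2^{-i/2}m^{3/2+o(1)}$. This sums to the claimed bound.

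A piece with $M<m^{1/10}$ edges is not treated recursively. We recompute its blocks after each deletion by repeated use of [HO]. This takes total time $\tilde O(M^4)$ for the piece, and $\tilde O(m^{13/10})$ for all such pieces. ∎

The blocks are determined by the graph. So the theorem also holds when deletions are chosen adaptively from the answers to earlier same-block queries: apply it to the sequence that correct answers would produce.

## 7. Rooted and parametric versions

This section applies Theorem 6.1 to $\bar s$-sets, and to the problem in which $k$ varies.

Fix a root $s$. The *$k$-reach* of $s$ is the largest set $W$ containing $s$ such that every $\bar s$-set of $G[W]$ has in-degree at least $k$. By Edmonds' theorem [E], it is the largest vertex set spanned by $k$ arborescences rooted at $s$ that together respect the capacities. For $k=1$ it is the set of vertices reachable from $s$.

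**Theorem 7.1.** For integral capacities and $k=m^{O(1)}$, the $k$-reach of $s$ can be maintained on-line under edge deletions in total time $m^{3/2+o(1)}$, with high probability. In particular one can detect the first deletion after which some $\bar s$-set of $G$ has in-degree below $k$.

**Proof.** Add a permanent edge $vs$ of capacity $k$ for every $v\ne s$. Consider any set $W$ containing $s$. In the subgraph it induces, every proper subset containing $s$ now has in-degree at least $k$. The in-degrees of $\bar s$-sets are unchanged. So the $k$-reach is the block containing $s$. It is the whole vertex set iff every $\bar s$-set of $G$ has in-degree at least $k$. ∎

The *level* of an edge is the largest $k$ for which its ends lie in a common $k$-connected set, or $0$ if there is no such $k\ge1$. The levels describe the blocks for every $k$: the blocks are the connected components formed by the edges of level at least $k$.

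**Theorem 7.2.** For a static digraph with integral capacities of size $m^{O(1)}$, the levels of all edges can be found in time $m^{3/2+o(1)}$, with high probability.

**Proof.** Suppose all levels are known to lie between $k_1$ and $k_2$. Initially these bounds are $0$ and the total capacity. If $k_1=k_2$ we are done. Otherwise find the blocks for $k=\lceil(k_1+k_2)/2\rceil$.

The edges inside blocks have levels between $k$ and $k_2$. Their levels are unchanged when the other edges are deleted.

The other edges have levels between $k_1$ and $k-1$. Their levels are unchanged when the blocks are contracted. Indeed, for $k'\le k$ a union of blocks is $k'$-connected iff its contraction is, because any cut dividing a block has capacity at least $k$.

Recurse on these two graphs, discarding isolated vertices. The recursion has depth $O(\log m)$, and the graphs at each depth have at most $m$ edges in total. Graphs with fewer than $m^{1/10}$ edges are handled by [HO] as before. Theorem 6.1 gives the time bound. ∎

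## References

[AAABN] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, "The online set cover problem," *SIAM J. Comput., 39*, 2009.

[BBF] M. Bárász, J. Becker and A. Frank, "An algorithm for source location in directed graphs," *Oper. Res. Letters, 33*, 2005.

[B+23] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," *Proc. FOCS*, 2023; arXiv:2309.16629.

[B+24] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva, "Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality," *Proc. FOCS*, 2024; arXiv:2407.10830.

[CHILP] S. Chechik, T.D. Hansen, G.F. Italiano, V. Loitzenbauer and N. Parotsidis, "Faster algorithms for computing maximal 2-connected subgraphs in sparse directed graphs," *Proc. SODA*, 2017.

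[C+22] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proc. FOCS*, 2022; arXiv:2203.00671.

[C+24] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans and M. Probst Gutenberg, "Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow," *Proc. STOC*, 2024; arXiv:2311.18295.

[E] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, Algorithmics Press, 1973, pp. 91–96.

[FLSW] H. Fleischmann, J. Li, T. Saranurak and B. Wang, "Directed global minimum cut in almost-linear time," arXiv:2610.10898, 2026.

[FNSYY] S. Forster, D. Nanongkai, T. Saranurak, L. Yang and S. Yingchareonthawornchai, "Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms," *Proc. SODA*, 2020.

[Ga94a] H.N. Gabow, "Efficient splitting off algorithms for graphs," *Proc. STOC*, 1994, pp. 696–705.

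[Ga94b] H.N. Gabow, "Algorithms for graphic polymatroids and parametric s-sets," Tech. Rept. CU-CS-736-94, University of Colorado at Boulder, 1994.

[GL] A. Gupta and R. Levin, "The online submodular cover problem," *Proc. SODA*, 2020.

[HKL] M. Henzinger, S. Krinninger and V. Loitzenbauer, "Finding 2-edge and 2-vertex strongly connected components in quadratic time," *Proc. ICALP*, 2015.

[HO] J. Hao and J.B. Orlin, "A faster algorithm for finding the minimum cut in a directed graph," *J. Algorithms, 17*, 1994, pp. 424–446.

[I+] H. Ito, K. Makino, K. Arata, S. Honami, Y. Itatsu and S. Fujishige, "Source location problem with flow requirements in directed networks," *Optimization Methods and Software, 18*, 2003.

[L] Y.P. Liu, "Incremental shortest paths in almost-linear time via a modified interior point method," arXiv:2506.19207, 2025.

[M] R. Mosenzon, "Almost-optimal approximation algorithms for global minimum cut in directed graphs," *Proc. STOC*, 2026, pp. 106–117.

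[NS] C. Nalam and T. Saranurak, "Maximal k-edge-connected subgraphs in weighted graphs via local random contraction," *Proc. SODA*, 2023.

[NSW] D. Nanongkai, T. Saranurak and C. Wulff-Nilsen, "Dynamic minimum spanning forest with subpolynomial worst-case update time," *Proc. FOCS*, 2017.

[Q] K. Quanrud, "Approximating directed connectivity in almost-linear time," *Proc. STOC*, 2026, pp. 1540–1547.

[W] L.A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica, 2*, 1982.
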